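# How large can the hidden states of UnICORNN become? Sharp growth laws in time and depth

Claude

*Autonomous unpublished manuscript*

## Abstract

An undamped oscillatory recurrent neural network (RNN) can accumulate energy from its input indefinitely. We determine how fast this can happen for UnICORNN. For nonzero recurrent weights and any linearly stable time step, a bounded input produces hidden states of size $O(N^{1-2^{-\ell}})$ in layer $\ell$ after $N$ steps. A network of width one attains these exponents in all layers at once, for a dense set of time steps that includes arbitrarily small ones. For a single neuron we find the worst case, up to constants, at every stable time step. The upper bound needs no arithmetic condition on the frequencies. It is proved by counting invariant polygons, and it also gives an $O(\sqrt N)$ escape bound for invertible piecewise rotations of two half-planes. Finally, we show that the underlying differential equation obeys a strictly better bound in every layer after the first.

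## 1. Introduction

Networks of oscillators are an effective basis for sequence models with long memory. In coRNN (Rusch & Mishra, 2021a), the oscillators are damped. UnICORNN (Rusch & Mishra, 2021b) removes the damping, decouples the neurons within a layer, and integrates them with the symplectic Euler method. This makes the network invertible. It also means that nothing dissipates the work done by the input.

The size of the hidden states matters, because it enters the gradient estimates and fixes the numerical range that the network needs. Proposition C.1 of Rusch & Mishra (2021b) states a bound of order $\sqrt{1+t_n}$ for all layers, where $t_n=n\Delta t$. Its proof replaces $(1+\beta\Delta t)^n$ by $1+2\beta t_n$, for a constant $\beta\ge1$. This is valid only while $\beta t_n$ is at most of order one, whereas their permuted MNIST experiments have $t_N>100$. For long sequences, the best bound we know of is the trivial $O(N)$, which a resonantly forced linear oscillator attains. We therefore ask: *how fast can a bounded input make the hidden states of UnICORNN grow, and how does the answer depend on the layer?*

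We show that the sharp exponents in successive layers are
$$\tfrac12,\quad \tfrac34,\quad \tfrac78,\quad \tfrac{15}{16},\quad\dots$$
Thus square-root growth is correct for all time in the first layer, with a constant that depends on the weights. It can fail in every later layer, at arbitrarily small time steps.

## 2. The RNN and its normal form

UnICORNN with $L$ layers is the recurrence
$$
\begin{aligned}
\mathbf z^\ell_n&=\mathbf z^\ell_{n-1}-\mathbf h^\ell\odot\big[\tanh(\mathbf w^\ell\odot \mathbf y^\ell_{n-1}+\mathbf V^\ell\mathbf y^{\ell-1}_n+\mathbf b^\ell)+\alpha\mathbf y^\ell_{n-1}\big],\\
\mathbf y^\ell_n&=\mathbf y^\ell_{n-1}+\mathbf h^\ell\odot\mathbf z^\ell_n,
\end{aligned}\tag{1}
$$
with input $\mathbf y^0_n=\mathbf u_n$ and initial state $\mathbf y_0^\ell=\mathbf z_0^\ell=0$. Here $\mathbf h^\ell=\Delta t\,\hat\sigma(\mathbf c^\ell)$ is the vector of trainable positive time steps. Each neuron is a copy of
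$$
z_n=z_{n-1}-h[\tanh(wy_{n-1}+x_n)+\alpha y_{n-1}],\qquad y_n=y_{n-1}+hz_n, \tag{2}
$$
where the *drive* $x_n$ is an affine function of the layer below. We assume throughout that every neuron satisfies
$$
w\neq0,\qquad 0<\alpha h^2<4. \tag{3}
$$
The first condition is also imposed by Rusch & Mishra (2021b) to define their Hamiltonian. The second says that the linear part of (2) is conjugate to a rotation. It holds in all their main-text experiments with $\alpha>0$.

Choose $\theta\in(-\pi,\pi)$, with the sign of $w$, such that $2\cos\theta=2-\alpha h^2$. With $y_{-1}=0$, put
$$
\lambda=e^{i\theta},\qquad \kappa=\frac{wh^2}{\sin\theta}>0,\qquad \zeta_n=\frac{i}{h^2}(y_{n-1}-\lambda y_n),\qquad Y_n=\operatorname{Re}\zeta_n .
$$
Then $|\zeta_n|$ is comparable to $|y_n|+|z_n|$, and (2) becomes
$$
\zeta_{n+1}=\lambda(\zeta_n+is_n), \tag{4}
$$
with $s_n=\tanh(\kappa Y_n+x_{n+1})$. For any real sequence $s_n$, equation (4) implies
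$$
Y_{n+1}-2\cos\theta\,Y_n+Y_{n-1}=-s_n\sin\theta, \tag{5}
$$
and $(Y_{n-1},Y_n)$ are linear coordinates for $\zeta_n$.

### 2.1. Motivation and background

At a large amplitude $A$, the activation is saturated except near $y=0$. In continuous time, a drive of size $B$ therefore changes the energy by $O(B)$ per swing, which gives $A^2\lesssim Bt$.

This argument fails for the RNN. A fast neuron jumps across the unsaturated zone in one step. Each jump creates an energy error of order $A$, even with no input, and adding these errors gives only $A\lesssim N$. Whether they cancel depends on the arithmetic of the frequency. That frequency is roughly $\theta+\mathrm{const}/A$, so a growing orbit passes through infinitely many resonances. Our proof uses the resonances themselves as barriers.

### 2.2. Comparison with related work

Later theory for oscillatory networks covers approximation of operators (Lanthaler et al., 2023; Huang et al., 2025), linear oscillatory recurrences (Rusch & Rus, 2025), and gradients of Hamiltonian networks (Galimberti et al., 2021). We know of no sublinear bound for (1) that has been proved for all times.

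If $\tanh$ is replaced by the sign function and the drive is constant, (4) is an invertible piecewise rotation of two half-planes. Goetz & Quas (2009) proved that such maps have bounded orbits for rational angles and are conservative for irrational angles. They constructed periodic orbits that shadow rational rotations, and Cheung et al. (2012) computed the density of the islands around these orbits. Our polygons are obtained by joining periodic orbits of this kind, an idea we take from their work. Invariant polygonal curves also occur in the piecewise linear standard map (Bullett, 1986). The new point is a quantitative escape bound for every orbit, every angle and every time-dependent drive. We are not aware of an earlier $O(\sqrt N)$ bound even for the undriven map at irrational angles.

Our lower bound is a form of Fermi acceleration. Each layer behaves like a ball bouncing on a moving plate (Pustyl'nikov, 1977), with the layer below as the plate. The layers stay synchronized by the phase stability principle of the synchrotron (McMillan, 1945).

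## 3. Rigorous analysis of the hidden states

**On the response of a single neuron.** The worst case can be determined at every stable time step.

**Proposition 3.1.** *Assume (3). There are $c,C>0$, depending only on $w,h,\alpha$, such that for all $N\ge1$ and $B\ge1$ the neuron (2), started from rest, satisfies*
$$
c\min\{N,\sqrt{BN}\}\ \le\ \max_{|x_1|,\dots,|x_N|\le B}\big(|y_N|+|z_N|\big)\ \le\ C\min\{N,\sqrt{BN}\}.
$$

This is proved in Appendix B. The upper bound uses only the saturation of the activation, which we formalize as follows. Let $\chi:\mathbb R\to[0,1]$ be non-increasing, with $\chi=1$ on $(-\infty,0]$ and $\int_0^\infty\chi\le W$, where $W\ge1$. A solution of (4) is a *relay orbit of width $W$* if, for some such $\chi$ and all $n$,
$$
s_n\in[-1,1],\qquad |s_n-\operatorname{sgn}Y_n|\le2\chi(|Y_n|). \tag{6}
$$

**Proposition 3.2.** *For every $\lambda=e^{i\theta}\ne\pm1$ there is a constant $C_\theta$ such that every relay orbit of width $W$ satisfies*
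$$
|\zeta_N|\le\max\big\{4|\zeta_0|,\ C_\theta\sqrt{WN}\big\}\qquad\text{for all }N\ge1.
$$

In particular, every orbit of a piecewise rotation $\zeta\mapsto\lambda(\zeta+i\operatorname{sgn}(\operatorname{Re}\zeta-a))$ is $O(\sqrt N)$.

The proof is in Appendix A. For irrational $\theta/\pi$, we construct on the order of $A$ closed polygons in the annulus $A/4<|\zeta|<A$. An orbit that crosses the annulus must approach each polygon and then follow it for a time of order $A$. It can follow only $O(W)$ of them at once. Hence the crossing time is at least of order $A^2/W$.

**On the effect of depth.** The estimate for one neuron can be iterated.

**Proposition 3.3.** *Consider a network (1), of any width, whose neurons satisfy (3). There is a constant $C$, depending only on the network, such that every input with $\sup_n\|\mathbf u_n\|_\infty\le U$, where $U\ge1$, gives*
$$
\|\mathbf y^\ell_N\|_\infty+\|\mathbf z^\ell_N\|_\infty\le C\,U^{2^{-\ell}}N^{1-2^{-\ell}}\qquad(N\ge1,\ 1\le\ell\le L).
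$$

*Proof.* By induction on $\ell$, the drives of layer $\ell$ up to time $N$ are bounded by $B=CN(U/N)^{2^{1-\ell}}\ge1$. Apply Proposition 3.1. ∎

**On the sharpness of the exponents.** This induction treats the layer below as an arbitrary signal. In reality that layer is a large oscillator, on which the input has very little influence. Nevertheless, no exponent can be lowered. Call $h$ *resonant* if $\theta/\pi$ is rational. Resonant steps are dense in $(0,2/\sqrt\alpha)$.

**Proposition 3.4.** *Consider (1) with one neuron in each of $L$ layers, zero biases, common weights $0<V<w$, and a common resonant step $h$ satisfying (3). There is a bounded scalar input $(u_n)_{n\ge1}$ such that the network, started from rest, satisfies*
$$
c\,n^{1-2^{-\ell}}\le |y^\ell_n|+|z^\ell_n|\le C\,n^{1-2^{-\ell}}
$$
*for some $c,C>0$, all $1\le\ell\le L$, and all sufficiently large $n$.*

This is proved in Appendix C. By enlarging the input weight of the first layer, one can arrange that $|u_n|\le1$.

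A weaker statement extends to many irrational angles. For this network, let $M_N(h)$ be the maximum of $|y_N^L|+|z_N^L|$ over inputs bounded by $\log N$. It is continuous in $h$. So the steps for which $M_N(h)>N^{1-2^{-L}}/\log N$ infinitely often form a $G_\delta$ set, and this set is dense because it contains all resonant steps.

**On the underlying ODE.** The recurrence (1) discretizes
$$
\begin{aligned}
(\mathbf y^\ell)'&=\hat\sigma(\mathbf c^\ell)\odot\mathbf z^\ell,\\
(\mathbf z^\ell)'&=-\hat\sigma(\mathbf c^\ell)\odot\big[\tanh(\mathbf w^\ell\odot\mathbf y^\ell+\mathbf V^\ell\mathbf y^{\ell-1}+\mathbf b^\ell)+\alpha\mathbf y^\ell\big].
\end{aligned}\tag{7}
$$

**Proposition 3.5.** *Let $\alpha>0$ and let all recurrent weights be nonzero. For every bounded continuous input, the solution of (7) started from rest satisfies*
$$
\|\mathbf y^\ell(t)\|_\infty+\|\mathbf z^\ell(t)\|_\infty=O(t^{\beta_\ell})\quad\text{as }t\to\infty,\qquad \beta_\ell=1-\tfrac12\big(\tfrac23\big)^{\ell-1}.
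$$

This is proved in Appendix D. The exponents $\frac12,\frac23,\frac79,\dots$ are strictly below $1-2^{-\ell}$ for $\ell\ge2$. Thus no choice of nonzero recurrent weights lets the ODE match the growth in Proposition 3.4.

In continuous time, a large neuron samples the layer below at every swing, and the leading contributions cancel. In the resonant RNN, it exchanges energy with that layer only in widely separated bursts, and the input has time to prepare each one.

## 4. Discussion

We have shown that $N^{1-2^{-\ell}}$ is the sharp worst-case growth law for layer $\ell$ of UnICORNN under (3). Saturation prevents linear resonance at every depth, but each additional layer halves the gap to exponent one. The symplectic discretization does not preserve the growth law of the ODE, even at arbitrarily small steps.

These are worst-case asymptotic results with unoptimized constants, and we make no claim about the states reached on natural data. They do not cover $\alpha=0$, which Rusch & Mishra (2021b) use for two tasks. We leave open the exact exponent of the deeper layers for Lebesgue-almost every vector of time steps, and whether Proposition 3.5 is sharp for $\ell\ge2$.

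## References

Bullett, S. Invariant circles for the piecewise linear standard map. *Comm. Math. Phys.* 107, 1986.

Cheung, Y., Goetz, A., and Quas, A. Piecewise isometries, uniform distribution and $3\log2-\pi^2/8$. *Ergodic Theory Dynam. Systems* 32, 2012.

Galimberti, C. L., Furieri, L., Xu, L., and Ferrari-Trecate, G. Hamiltonian deep neural networks guaranteeing non-vanishing gradients by design. arXiv:2105.13205, 2021.

Goetz, A. and Quas, A. Global properties of a family of piecewise isometries. *Ergodic Theory Dynam. Systems* 29, 2009.

Huang, Z., Zuev, K. M., Xia, Y., and Beer, M. Upper approximation bounds for neural oscillators. arXiv:2512.01015, 2025.

Lanthaler, S., Rusch, T. K., and Mishra, S. Neural oscillators are universal. *NeurIPS*, 2023. arXiv:2305.08753.

McMillan, E. M. The synchrotron: a proposed high energy particle accelerator. *Phys. Rev.* 68, 1945.

Pustyl'nikov, L. D. Stable and oscillating motions in nonautonomous dynamical systems II. *Trudy Moskov. Mat. Obshch.* 34, 1977.

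Rusch, T. K. and Mishra, S. Coupled oscillatory recurrent neural network (coRNN). *ICLR*, 2021a. arXiv:2010.00951.

Rusch, T. K. and Mishra, S. UnICORNN: A recurrent model for learning very long time dependencies. *ICML*, 2021b. arXiv:2103.05487.

Rusch, T. K. and Rus, D. Oscillatory state-space models. *ICLR*, 2025. arXiv:2410.03943.

---

# Supplementary Material

We write $\langle\xi,\nu\rangle=\operatorname{Re}(\xi\bar\nu)$. The positive constants $c,C$ may change from line to line.

## A. On relay orbits and proof of Proposition 3.2

It suffices to prove that
$$
|\zeta_0|\le A/4\ \text{ and }\ |\zeta_N|\ge A\quad\Longrightarrow\quad A^2\le C\,WN, \tag{8}
$$
with $C$ depending only on $\theta$. Each step changes $|\zeta_n|$ by at most $1$, so $N\ge3A/4$. We may therefore assume $A\ge A_0W$, with $A_0=A_0(\theta)$ as large as we wish. We continue the orbit beyond time $N$ by setting $s_n=\operatorname{sgn}Y_n$.

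### A.1. Invariant polygons

Let $p/q$ be a reduced fraction with
$$
q\ge20,\qquad 0<\delta:=\pi p-q\theta\le1/320,
$$
and put $\rho=1/\sin(\delta/2)\ge640$. Let $S$ be the odd trapezoidal wave defined by
$$
S(t)=2t\ \text{ on }[-\tfrac12,\tfrac12],\qquad S(t)=1\ \text{ on }[\tfrac12,q-\tfrac12],\qquad S(t+q)=-S(t).
$$
Define a closed polygon, parametrized by $t\in\mathbb R/2q\mathbb Z$, by
$$
Z(t)=\frac\rho2\,e^{i\delta/2}\sum_{j=1}^q\lambda^jS(t-jp).
$$

**Lemma A.1.** *The polygon has the following properties.*

1. *$Z(t+q)=-Z(t)$ and $Z(t+p)=\lambda(Z(t)+iS(t))$.*
2. *$|Z(t)-Z(t')|\ge\frac\rho2|t-t'|$ whenever $|t-t'|\le q$.*
3. *$\operatorname{Re}Z(t)$ has the sign of $S(t)$, and $|\operatorname{Re}Z(t)|\ge\frac\rho2\operatorname{dist}(t,q\mathbb Z)$.*
4. *$\big|Z(t)+i\frac{\rho q}{\pi}e^{i\pi t/q}\big|\le\rho q/20$.*

*Proof.* The first identity is clear. We have $\lambda^q=(-1)^pe^{-i\delta}$ and $S(t-qp)=(-1)^pS(t)$. Telescoping therefore gives
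$$
Z(t+p)-\lambda Z(t)=\tfrac\rho2e^{i\delta/2}\lambda(1-e^{-i\delta})S(t)=i\lambda S(t).
$$

Let $k\in\mathbb Z$ and $|t-k|<\frac12$. Exactly one term of $Z$ has nonzero derivative at $t$, namely the one with $jp\equiv k\pmod q$. Since $\lambda^j=e^{i\pi jp/q}e^{-ij\delta/q}$, this derivative is
$$
Z'(t)=\rho\,e^{i\pi k/q}\,e^{i\delta(1/2-j/q)}.
$$
Consequently, almost everywhere,
$$
|Z'(t)-\rho e^{i\pi t/q}|\le\rho\Big(\frac\delta2+\frac\pi{2q}\Big)\le\frac\rho{10}. \tag{9}
$$
Integrating (9) and using $\frac2\pi-\frac1{10}>\frac12$ proves property 2. Property 4 follows from (9) and $2Z(t)=\int_{t-q}^tZ'$.

For property 3, note that
$$
\operatorname{Re}Z(0)=-\frac\rho2\sum_{j=1}^{q-1}\cos(j\theta+\delta/2)\,S(jp).
$$
Replacing $j$ by $q-j$ multiplies the cosine by $(-1)^p$ and multiplies $S(jp)$ by $-(-1)^p$. So the sum vanishes. Integrating (9) from $0$ now gives $\operatorname{Re}Z(t)/t\ge\rho/2$ for $0<|t|\le q/2$. Antiperiodicity gives the remaining cases. ∎

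**Lemma A.2.** *If a relay orbit satisfies $|\zeta_n-Z(t)|\le2$, then*
$$
|\zeta_{n+j}-Z(t+jp)|\le325\,W\qquad\text{for }0\le j\le40q .
$$

*Proof.* Let $D$ be the largest of these distances. By (4) and property 1,
$$
D\le2+\sum_{0\le j<40q}|s_{n+j}-S(t+jp)|.
$$
Put $d_j=\operatorname{dist}(t+jp,q\mathbb Z)$. Every summand is at most $2$. If $d_j\ge1$, then $S(t+jp)=\pm1$, and property 3 gives $S(t+jp)Y_{n+j}\ge\rho d_j/2-D$. By (6), the summand is then at most $2\chi(\rho d_j/2-D)$.

As $j$ runs through $q$ consecutive integers, $t+jp$ runs once through $t+\mathbb Z$ modulo $q$. So for each integer $k\ge0$, at most two of these indices have $d_j\in[k,k+1)$. These $q$ summands therefore total at most
$$
4+4\sum_{k\ge1}\chi(\rho k/2-D)\le4+\frac8\rho(D+W).
$$
Since $\rho\ge640$, we obtain $D\le162+(D+W)/2$. Hence $D\le324+W\le 325W$. ∎

### A.2. Counting the polygons

Let $\theta/\pi$ be irrational, and put
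$$
Q=\frac A{640},\qquad J=\Big[\frac\theta\pi+\frac1{\pi A},\ \frac\theta\pi+\frac2{\pi A}\Big].
$$
Let $\mathcal F$ be the set of reduced fractions $p/q\in J$ with $Q/20\le q\le Q$.

**Lemma A.3.** *For all sufficiently large $A$, we have $\#\mathcal F\ge Q^2|J|/400$.*

*Proof.* Let $q_1\le\dots\le q_M$ be the denominators of all reduced fractions in $J$ with denominator at most $Q$. Distinct fractions with denominators at most $X$ differ by at least $X^{-2}$. Hence
$$
i-1\le q_i^2|J|. \tag{10}
$$

Suppose that $|t-p/q|\le1/(qQ)$ for some $t\in J$. Then $|q\theta/\pi-p|\le1/Q+q/A$. Since $\theta/\pi$ is irrational, the least possible such $q$ tends to infinity with $A$. As $Q|J|$ is constant, it follows that $1/(qQ)=o(|J|)$, uniformly over these fractions.

By Dirichlet's theorem, every $t$ in the middle third of $J$ is within $1/(qQ)$ of a reduced fraction with $q\le Q$. For large $A$ this fraction lies in $J$. Using (10) for $i\ge2$, we get
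$$
\frac{|J|}3\le\sum_{i=1}^M\frac2{q_iQ}\le o(|J|)+\frac4Q\sqrt{M|J|}.
$$
Thus $M\ge Q^2|J|/169$ for large $A$. By (10), at most $1+Q^2|J|/400$ of the fractions have $q<Q/20$. Since $Q^2|J|\to\infty$, the lemma follows. ∎

### A.3. Proof of (8) for irrational angles

For large $A$, every $p/q\in\mathcal F$ meets the conditions of Section A.1 and has $A\le\rho q\le2.01A$. By property 4, its polygon lies in $A/4<|\zeta|<A$. It has winding number one about $\zeta_0$ and zero about $\zeta_N$.

*The orbit approaches every polygon.* By (4) and property 1,
$$
Z(t+p)-\zeta_{n+1}=\lambda\big(Z(t)-\zeta_n+i(S(t)-s_n)\big),\qquad |S(t)-s_n|\le2 .
$$
If $\zeta_n$ is at distance more than $2$ from the polygon, a linear homotopy shows that the winding numbers about $\zeta_n$ and $\zeta_{n+1}$ agree. So there is a time $n(p/q)\in[0,N]$ at which the distance is at most $2$.

*Few polygons are approached at nearby times.* Let $p/q$ and $\tilde p/\tilde q$ belong to $\mathcal F$, with times $n\le\tilde n\le n+Q$. Then $\tilde n+q\le n+40q$. Lemma A.2 and the identity $Z(t+qp)=(-1)^pZ(t)$ give
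$$
|\zeta_{\tilde n+q}-(-1)^p\zeta_{\tilde n}|\le650W.
$$
Since $q\le40\tilde q$, Lemma A.2 also applies to the second polygon $\tilde Z$ at both of these times. Using $(-1)^p\tilde Z(\tilde t)=\tilde Z(\tilde t+p\tilde q)$, we obtain, for some $\tilde t$,
$$
|\tilde Z(\tilde t+q\tilde p)-\tilde Z(\tilde t+p\tilde q)|\le1300W.
$$
Now $|q\tilde p-p\tilde q|\le q\tilde q|J|\le\tilde q$, so property 2 yields $|q\tilde p-p\tilde q|\le5W$. Hence
$$
|p/q-\tilde p/\tilde q|\le2000\,W/Q^2 .
$$
The elements of $\mathcal F$ are $Q^{-2}$-separated. So any time interval of length $Q$ contains $n(p/q)$ for at most $4001W$ fractions.

Combining this with Lemma A.3 gives
$$
\frac{Q^2}{400\pi A}\le\#\mathcal F\le4001\,W\Big(1+\frac NQ\Big).
$$
Since $N\ge Q=A/640$, this proves (8). ∎

### A.4. Proof of (8) for rational angles

Let $m\ge2$ be the denominator of $\theta/\pi$, and put $\nu_k=e^{i\pi k/m}$. In the rotating frame $\xi_n=\lambda^{-n}\zeta_n$, equation (4) reads
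$$
\xi_{n+1}=\xi_n+i\lambda^{-n}s_n,\qquad Y_n=\langle\xi_n,\lambda^{-n}\rangle. \tag{11}
$$
During any $m$ consecutive steps, $\lambda^{-n}$ runs through $\nu_0,\dots,\nu_{m-1}$, up to order and signs. Define
$$
H(\xi)=\sum_{k=0}^{m-1}|\langle\xi,\nu_k\rangle|,\qquad d(\xi)=\min_k|\langle\xi,\nu_k\rangle|.
$$
Since $\sum_k\langle\xi,\nu_k\rangle^2=\frac m2|\xi|^2$, we have $\frac m2|\xi|\le H(\xi)\le m|\xi|$. We claim that
$$
|H(\xi_{n+m})-H(\xi_n)|\le2m^2\chi(d(\xi_n)-m). \tag{12}
$$
This is trivial if $d(\xi_n)\le m$. Otherwise no $\langle\xi,\nu_k\rangle$ changes sign during these $m$ steps. So $H=\langle\cdot,g\rangle$ at both endpoints, where $g=\sum_k\operatorname{sgn}\langle\xi_n,\nu_k\rangle\,\nu_k$. By (6), the displacement is $ig$ up to an error of at most $2m\chi(d(\xi_n)-m)$. As $\langle ig,g\rangle=0$ and $|g|\le m$, the claim follows.

Next, $|Y|\chi(|Y|)\le W$ gives $s_jY_j\ge|Y_j|-2W$. Therefore
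$$
\operatorname{Im}(\bar\xi_n\xi_{n+m})=\sum_{j=n}^{n+m-1}s_j\langle\xi_n,\lambda^{-j}\rangle\ge H(\xi_n)-2m(W+m).
$$
Take a segment of the orbit that crosses the annulus $A/4\le|\xi|\le A$ without leaving it, apart from its endpoints. Cut it into blocks of $m$ steps and a shorter remainder. Since $A\ge A_0W$, each block increases $\arg\xi$ by an amount between $c/A$ and $C/A$. So there are at most $C(1+N/A)$ revolutions.

On this segment, $d(\xi)$ is at least $cA$ times the angular distance from $\xi$ to the $2m$ rays on which $d=0$. So the right side of (12) sums to at most $CW$ per revolution. The crossing increases $H$ by at least $mA/4$. Hence $A\le CW(1+N/A)$, and $N\ge3A/4$ gives (8). ∎

## B. On a single neuron and proof of Proposition 3.1

If $|x_n|\le B$, then (6) holds with $\chi(t)=\min\{1,e^{2B-2\kappa t}\}$ and $W=1+(B+\frac12)/\kappa$. The upper bound follows from Proposition 3.2 and $|\zeta_N|\le N$.

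For the lower bound, let $\mathcal R_n$ be the set of states $(y_n,z_n)$ reachable with drives bounded by $B$. It is compact, connected and symmetric about the origin. So it projects onto an interval $[-M_n,M_n]$ of the $y$-axis. Prefixing a zero drive shows that $M_n$ is nondecreasing, and $M_1\ge h^2\tanh1$. Since $y_n-hz_n=y_{n-1}$, the area of $\mathcal R_n$ is at most $4M_n^2/h$.

The update of $z$ replaces the vertical section of $\mathcal R_n$ at $y$ by its Minkowski sum with an interval of length
$$
h[\tanh(wy+B)-\tanh(wy-B)].
$$
This length is at least $h\tanh1$ when $|wy|\le B$. Adding an interval to a nonempty compact set increases its measure by at least the length of the interval. The update of $y$ preserves area. So the area grows by at least $c\min\{M_n,B\}$ in step $n+1$, and there is $c_0>0$ with
$$
M_N^2\ge c_0\sum_{n=1}^{N-1}\min\{M_n,B\}.
$$

Let $c_1=\min\{1,c_0/4,h^2\tanh1\}$. We prove $M_N\ge c_1\min\{N,\sqrt{BN}\}$ by induction. The case $N=1$ is clear. For $N\ge2$, the induction hypothesis gives
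$$
M_N^2\ge c_0c_1\sum_{n=1}^{N-1}\min\{n,B\}\ge\frac{c_0c_1}4N\min\{N,B\}\ge c_1^2\min\{N^2,BN\}.\qquad∎
$$

## C. On acceleration through depth and proof of Proposition 3.4

We keep the notation of Section A.4 and put $r=V/w\in(0,1)$. Delay the time index of layer $\ell$ by $\ell$ steps. Each layer then satisfies (4), starting from zero, with
$$
s^1_n=\tanh(\kappa\operatorname{Re}\zeta^1_n+Vu_n),\qquad s^\ell_n=\tanh\big(\kappa\operatorname{Re}(\zeta^\ell_n+r\zeta^{\ell-1}_n)\big)\quad(\ell\ge2).
$$
We first show that any state can be reached. We then construct growing reference paths and prove that the network can follow them.

### C.1. Every state is reachable

**Lemma C.1.** *For every $\varepsilon>0$, the system*
$$
\eta_{n+1}=\lambda\big(\eta_n+i\tanh(\kappa\operatorname{Re}\eta_n)+ig_n\big),\qquad g_n\in[-\varepsilon,\varepsilon],
$$
*can be steered from $0$ to any point of $\mathbb C$.*

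*Proof.* Let $\mathcal R$ be the reachable set, which is $\sigma$-compact. Let $G$ be the map given by $m$ steps with $g_n=0$. It is bi-Lipschitz and preserves area.

By (5), the last two controls act on the last two real parts through a triangular Lipschitz map with diagonal entries $-\sin\theta$. So for some $\varepsilon'>0$, the set $\mathcal R$ contains the $\varepsilon'$-neighborhood of $G\mathcal R$. It follows that a disc of fixed radius about any point of $\partial\mathcal R$ lies in
$$
\mathcal D=G^{-1}\mathcal R\setminus G\mathcal R.
$$

Let $K_a=\{H\le a\}$. By (12), the symmetric difference $K_a\triangle G^{-1}K_a$ lies in $\{|H-a|\le2m^2\chi(d-m)\}$. The plane splits into $4m$ sectors, on each of which $H$ and $d$ are independent linear coordinates. So this set has area at most $C$, uniformly in $a$. Writing $|\cdot|$ for area, we obtain
$$
|\mathcal D\cap K_a|=|\mathcal R\cap GK_a|-|\mathcal R\cap G^{-1}K_a|\le2C.
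$$
Thus $\mathcal D$ has finite area, and so $\partial\mathcal R$ is bounded. Then either $\mathcal R$ or its complement is bounded, and preservation of area gives $|\mathcal D|=0$. Hence $\partial\mathcal R$ is empty and $\mathcal R=\mathbb C$. ∎

**Lemma C.2.** *A finite input sequence can steer the network from rest to any $(\zeta^1,\dots,\zeta^L)\in\mathbb C^L$.*

*Proof.* The input lets us choose each $s_n^1\in(-1,1)$ freely. For $\ell\ge2$, the variable $\eta^\ell=\zeta^\ell+r\zeta^{\ell-1}$ obeys the system of Lemma C.1 with $g_n=rs_n^{\ell-1}$.

We first observe that any uniformly small, finitely supported sequence with $L$ leading zeros can be realized as $s^\ell$, with $\eta^2,\dots,\eta^\ell$ back at zero $L$ steps after the sequence ends. Indeed, $s^\ell$ determines $\operatorname{Re}\eta^\ell=\kappa^{-1}\operatorname{artanh}s^\ell$. Equation (5) for $\eta^\ell$, with forcing $s^\ell+rs^{\ell-1}$, then determines $s^{\ell-1}$. This sequence is again small, and its support is at most one step longer at each end. Continue down to $s^1$.

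Next, every value of $(\eta^2,\dots,\eta^\ell)$ is reachable, by induction on $\ell$. Fix a sequence $s^1$ that steers $(\eta^2,\dots,\eta^{\ell-1})$ from zero to its target. It acts bijectively on $\eta^\ell$, so it suffices to reach an arbitrary state $(0,\dots,0,\eta^\ell)$ beforehand. This is possible by Lemma C.1 and the observation applied to $s^{\ell-1}$. The $L$ waiting steps also act bijectively on $\eta^\ell$.

Finally, given $s^1$, the variables $\eta^\ell$ evolve independently of $\zeta^1$, and $\zeta^1$ evolves bijectively. So it remains to reach any state with $\eta^2=\dots=\eta^L=0$. Such a state is determined by $\zeta^L$. Apply the observation to $s^L$. Since $\lambda$ is a non-real root of unity, a long enough small sequence gives $\zeta^L_n=i\sum_{j<n}\lambda^{n-j}s^L_j$ any prescribed value. ∎

### C.2. Reference paths

Put
$$
\varphi=\frac\pi{2m},\qquad v=\frac{\cot\varphi}m,\qquad v_k=\frac im\sum_{j=k-m+1}^k\nu_j=\frac{\nu_ke^{i\varphi}}{m\sin\varphi}.
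$$
Then
$$
v_k-v_{k-1}=\tfrac{2i}m\nu_k,\qquad\langle v_{k-1},\nu_k\rangle=\langle v_k,\nu_k\rangle=v,\qquad|\langle v_j,\nu_k\rangle|\le v\ \text{ for all }j. \tag{13}
$$

For $\frac12\le a<1$, a *schedule of exponent $a$* is an increasing sequence $t_k\to\infty$ whose gaps $T_k=t_{k+1}-t_k$ satisfy
$$
T_k\sim c\,t_k^a\ \text{ for some }c>0,\qquad T_k-T_{k-1}=O(t_k^{2a-1}).
$$
All statements below concern large $k$. Define
$$
R_k=\frac{T_k}{2m\sin^2\varphi},\qquad\tau_k=t_k+\frac{T_k-T_{k-1}}{4\sin^2\varphi},\qquad\Lambda_k(t)=-iR_k\nu_k+(t-t_k)v_k .
$$
Direct calculation gives
$$
\Lambda_k(t_{k+1})=-iR_k\nu_{k+1},\qquad\Lambda_k(t)-\Lambda_{k-1}(t)=\tfrac{2i}m\nu_k(t-\tau_k).
$$
Since $\tau_k-t_k=o(T_k)$, setting $P=\Lambda_k$ on $[\tau_k,\tau_{k+1}]$ defines a continuous path. It spirals outward along nearly regular $2m$-gons, with $|P(t)|\asymp t^a$. Moreover,
$$
\langle P(t),\nu_k\rangle=v(t-t_k)\qquad\text{on }[\tau_{k-1},\tau_{k+1}]. \tag{14}
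$$

The next lemma supplies a lower layer that makes the activation switch at the times $\tau_k$.

**Lemma C.3.** *Given a schedule of exponent $a\ge\frac34$, there is a schedule of exponent $\tilde a=2a-1$ whose path $\tilde P$ satisfies*
$$
\langle P(t)+r\tilde P(t),\nu_k\rangle=v(1+r)(t-\tau_k)\qquad\text{for }|t-\tau_k|\le t_k^{1/2}. \tag{15}
$$

*Proof.* Put $t_k^\circ=\tau_k+(\tau_k-t_k)/r$, so that $t_k^\circ-\tau_k=O(t_k^{\tilde a})$. Choose $\tilde c$ so large that
$$
|t_k^\circ-\tau_k|+t_k^{1/2}\le\tfrac12\tilde c\,t_k^{\tilde a}.
$$
Let $\Phi(t)=t^{1-\tilde a}/(\tilde c(1-\tilde a))$. Choose integers $j_k\equiv k\pmod{2m}$ with $|j_k-\Phi(t_k^\circ)|\le m$.

Using disjoint smooth bumps of radius $T_k/3$, construct a function $\psi$ with
$$
\psi(t_k^\circ)=j_k-\Phi(t_k^\circ),\qquad\psi'=O(t^{-a}),\qquad\psi''=O(t^{-2a}).
$$
Put $\Theta=\Phi+\psi$. Since $a>\tilde a$ and $2a=1+\tilde a$, we have $\Theta'\sim t^{-\tilde a}/\tilde c$ and $\Theta''=O(t^{-1-\tilde a})$. The inverse of $\Theta$ thus has first derivative $\sim\tilde c\,t^{\tilde a}$ and second derivative $O(t^{2\tilde a-1})$ at $\Theta(t)$.

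Therefore $\tilde t_j=\Theta^{-1}(j)$ is a schedule of exponent $\tilde a$, with $\tilde t_{j_k}=t_k^\circ$ and $\nu_{j_k}=\nu_k$. By (14) and the choice of $\tilde c$, we have $\langle\tilde P(t),\nu_k\rangle=v(t-t_k^\circ)$ on the required interval. Since $t_k+rt_k^\circ=(1+r)\tau_k$, this gives (15). ∎

Start with $t_k=k^{2^L}$, which is a schedule of exponent $1-2^{-L}$. Applying Lemma C.3 repeatedly gives paths $P^L,\dots,P^1$, where $P^\ell$ has exponent $1-2^{-\ell}$. The schedule of $P^1$ has $\tau_k-t_k=O(1)$.

### C.3. The network follows the reference paths

Let $n_*$ be a large integer. By Lemma C.2, a finite input brings the network to $\zeta^\ell=\lambda^{n_*}P^\ell(n_*)$ for all $\ell$. Relabel time so that this happens at time $n_*$. In the frame (11), put $e_n^\ell=\xi_n^\ell-P^\ell(n)$. We construct a bounded continuation of the input such that
$$
|e^\ell_n|\le C\,n^{1/2-2^{-\ell}}\qquad(n\ge n_*). \tag{16}
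$$
This implies Proposition 3.4.

All constants below are independent of $n_*$. We argue by induction on time, assuming that all earlier errors satisfy $|e^\ell_j|\le j^\vartheta$, where $\vartheta=\frac12-2^{-L-1}$. For large $n_*$, the bound (16) restores this assumption.

**One passage around a corner.** Fix a layer and omit its index. Its $k$-th window runs from $n_k=\lfloor(t_{k-1}+t_k)/2\rfloor$ to $n_{k+1}$. The first window is shortened to begin at $n_*$, with zero error. Let $E$ be one plus the largest error of the layer below so far, with $E=1$ in the first layer.

During window $k$ of the first layer, set $Vu_n=\pm c_k$ when $\lambda^{-n}=\pm\nu_k$, and $u_n=0$ otherwise. The number $c_k$ is chosen below.

On window $k$, the path $P/R_k$ lies within $o(1)$ of the two half-edges adjacent to the vertex $-i\nu_k$ of the regular polygon. Hence $\langle P,\nu_j\rangle\ge cT_k$ for $k-m<j<k$. Both the error and the layer below are $o(T_k)$. So a step with $\lambda^{-n}=\pm\nu_j$, for such a $j$, displaces $\xi$ by $i\nu_j+O(e^{-cT_k})$.

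A step with $\lambda^{-n}=\pm\nu_k$ displaces $\xi$ by $i\nu_k\tanh p_n$, where
$$
p_n=\kappa\langle\xi^1_n,\nu_k\rangle+c_k\quad(\ell=1),\qquad p_n=\kappa\langle\xi^\ell_n+r\xi^{\ell-1}_n,\nu_k\rangle\quad(\ell\ge2).
$$
The reference velocity on the window is $\frac im\big(\sum_{k-m<j<k}\nu_j+\nu_k\operatorname{sgn}(t-\tau_k)\big)$. Subtracting gives
$$
e_n=e_{n_k}+i\nu_k\Bigg(\sum_{\substack{n_k\le j<n\\ \lambda^{-j}=\pm\nu_k}}\tanh p_j-\frac1m\int_{n_k}^n\operatorname{sgn}(t-\tau_k)\,dt\Bigg)+O(1). \tag{17}
$$
In particular, $\langle e_n,\nu_k\rangle=\operatorname{Re}\hat e_k+O(1)$ throughout the window, where $\hat e_k=e_{n_k}/\nu_k$.

In each layer we will find a switching time $\tau^*=\tau_k+O(|\hat e_k|)$ such that
$$
p_n\operatorname{sgn}(n-\tau^*)\ge c|n-\tau^*|-CE. \tag{18}
$$
Then $\sum_n|\tanh p_n-\operatorname{sgn}(n-\tau^*)|=O(E)$. So (17) gives $|e_n|\le C(|\hat e_k|+E)$ within the window, and
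$$
\hat e_{k+1}=e^{-2i\varphi}\Big(\hat e_k+\frac{2i}m(\tau_k-\tau^*)\Big)+O(E). \tag{19}
$$

**The first layer.** Choose $\tau^*$ so that the bracket in (19) is a real multiple of $ie^{2i\varphi}$. This is possible because $\sin2\varphi\neq0$, and $\tau_k-\tau^*$ is then a real-linear function of $\hat e_k$. Set
$$
c_k=-\kappa\big[v(\tau^*-t_k)+\operatorname{Re}\hat e_k\big].
$$
By (14), $p_n=\kappa v(n-\tau^*)+O(1)$, so (18) holds.

The linear part of (19) maps $\mathbb C$ into $i\mathbb R$ and maps $i\mathbb R$ to zero. Its square therefore vanishes, and $e_n^1=O(1)$. Since $\tau_k-t_k=O(1)$, the numbers $c_k$ are bounded, and so is the input.

**The deeper layers.** Let $f(t)=\langle P^\ell(t)+rP^{\ell-1}(t),\nu_k\rangle$. By (13) and (14), $f$ has slope at least $v(1-r)>0$ on the window. Set
$$
\tau^*=\tau_k-\frac{\operatorname{Re}\hat e_k}{v(1+r)}.
$$
Since $\vartheta<\frac12$, this time lies in the interval of (15). Thus $f(\tau^*)=-\operatorname{Re}\hat e_k$ and
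$$
p_n=\kappa\big(f(n)-f(\tau^*)\big)+O(E),
$$
which proves (18). The linear part of (19) is now
$$
\hat e\mapsto e^{-2i\varphi}\Big(\hat e+\frac{2i\tan\varphi}{1+r}\operatorname{Re}\hat e\Big).
$$
This map is independent of $k$. It has determinant $1$ and trace $2-4r\sin^2\varphi/(1+r)\in(0,2)$, so its powers are bounded.

The errors in (19) therefore accumulate at most additively. Layer $\ell$ has $O(n^{2^{-\ell}})$ windows up to time $n$, and (16) for layer $\ell-1$ gives $E=O(n^{1/2-2^{1-\ell}})$. Their product is $O(n^{1/2-2^{-\ell}})$, which proves (16). ∎

## D. On the ODE and proof of Proposition 3.5

For a neuron of (7), let $\varsigma$ be its entry of $\hat\sigma(\mathbf c^\ell)$. Put $\omega=\varsigma\sqrt\alpha\operatorname{sgn}w$ and $\zeta=(\omega y-iy')/\varsigma^2$. Then
$$
\zeta'=i\omega\zeta+i\tanh(\kappa Y+x(t)),\qquad Y=\operatorname{Re}\zeta,\qquad\kappa=w\varsigma^2/\omega>0.
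$$
The function $\mathcal E=\frac\omega2|\zeta|^2+\kappa^{-1}\log\cosh\kappa Y$ satisfies
$$
\mathcal E'=-Y'\,[\tanh(\kappa Y+x)-\tanh\kappa Y]. \tag{20}
$$
We will also use the identity
$$
\int_{\mathbb R}[\tanh(\kappa Y+a)-\tanh\kappa Y]\,dY=2a/\kappa. \tag{21}
$$

Suppose that $|\zeta|$ reaches a large value $A$ by time $T\ge1$. Consider a time interval on which it crosses $A/2\le|\zeta|\le A$. There $\mathcal E$ changes by at least $cA^2$ in absolute value, and $(\arg\zeta)'=\omega+O(1/A)$. The interval consists of $O(T)$ swings on which $Y$ is monotone. The zeros $t_k$ of $Y$ satisfy
$$
t_{k+1}-t_k=\pi/|\omega|+O(1/A).
$$
If $|x|\le B$, then (20) and (21) show that each full or partial swing changes $\mathcal E$ by at most $2B/\kappa$. In the first layer this gives $A=O(\sqrt T)$.

Now let $\ell\ge2$. On $[0,T]$, let $B\ge1$ bound $|x|$, $|x'|$ and the amplitudes in layer $\ell-1$. Let $\tilde B\ge1$ bound the drives of layer $\ell-1$. We claim that
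$$
A^2\le C\big(B^2+T\tilde B+TB^2/A\big). \tag{22}
$$
We may assume that $A/B$ is large.

On the part of the $k$-th swing where $|Y|\le B/\kappa$, we have $|t-t_k|=O(B/A)$, and hence $x(t)=x(t_k)+O(B^2/A)$. The rest of the swing contributes $O(1)$ to the integral of (20). By (21) and the monotonicity of $\tanh$, a full swing changes $\mathcal E$ by
$$
\pm\tfrac2\kappa(-1)^kx(t_k)+O(1+B^2/A),
$$
where the sign $\pm$ does not depend on $k$. The bias contributes $O(1)$ to the alternating sum. It therefore suffices to bound $|\sum_k\eta_k|$ by the right side of (22), where $\eta_k=(-1)^k\tilde\zeta(t_k)$ and $\tilde\zeta$ is any neuron of layer $\ell-1$, with frequency $\tilde\omega$.

Variation of constants gives $\eta_{k+1}=\mu\eta_k+O(1)$, with $\mu=-e^{i\pi\tilde\omega/|\omega|}$. If $\mu\ne1$, summing this relation gives $\sum_k\eta_k=O(B+T)$.

If $\mu=1$, then $\tilde\omega/|\omega|$ is an odd integer, and we need the next term. Suppose that $\eta_k\ne0$. On $[t_k,t_{k+1}]$, the activation of the lower neuron differs from $\operatorname{sgn}\operatorname{Re}\big(e^{i\tilde\omega(t-t_k)}\tilde\zeta(t_k)\big)$ by $O(\tilde B/|\eta_k|)$ in $L^1$. The function $e^{-i\psi}\operatorname{sgn}\cos\psi$ has period $\pi$ and mean $2/\pi$. Hence
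$$
\eta_{k+1}=\eta_k+\frac{2i}{|\omega|}\frac{\eta_k}{|\eta_k|}+O\Big(\frac{\tilde B}{|\eta_k|}+\frac BA\Big).
$$
The map $\eta\mapsto|\eta|\eta$ has a Lipschitz derivative of norm at most $2|\eta|$, which sends $i\eta/|\eta|$ to $i\eta$. Since $\eta_{k+1}-\eta_k=O(1)$, Taylor's formula gives
$$
|\eta_{k+1}|\eta_{k+1}-|\eta_k|\eta_k=\frac{2i}{|\omega|}\eta_k+O(\tilde B+B^2/A).
$$
This also holds when $\eta_k=0$. The left side telescopes to $O(B^2)$, which proves (22).

From (22) we obtain
$$
A\le C\big(B+(T\tilde B)^{1/2}+(TB^2)^{1/3}\big).
$$
By induction we may take $B=CT^{\beta_{\ell-1}}$ and $\tilde B=CT^{\beta_{\ell-2}}$, with $\beta_0:=0$. The three exponents are then $\beta_{\ell-1}$, $(1+\beta_{\ell-2})/2$ and $(1+2\beta_{\ell-1})/3$. The last equals $\beta_\ell$, and the other two are smaller. ∎
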